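\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of the VCG Guarantees for Preference-Based Learning\\ via One Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the mechanism of Landolt, Maddux, Schlaginhaufen, Vaishampayan and Kamgarpour, which learns agents' costs from pairwise comparisons and then makes Vickrey--Clarke--Groves (VCG) payments. Their theorems bound the violations of truthfulness, individual rationality and efficiency by $\tilde{\mathcal O}(K^{-1/2})$ after $K$ queries, and by $\tilde{\mathcal O}(T^{2/3})$ over $T$ rounds. We give a short, self-contained proof of both theorems. A comparison of two Gaussian integrals bounds one exponential moment of the estimation error. By convexity, the same bound holds for any average over agents and stages, so Markov's inequality is the only tail bound needed. The proof also removes the logarithms of $K$, of $T$ and of the number of agents. Individual rationality requires a condition on the payments that the original proof uses but its statement omits. We state this condition and show that the claim is false without it.
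\end{abstract}

\section{INTRODUCTION}

A planner who wants to divide a task at least total cost needs information that only the participants have. A household in a local electricity market, for instance, may be able to say which of two heating schedules it prefers without being able to price either. It may also answer dishonestly if that raises its payment.

\citet{landolt} address both difficulties. Their planner picks comparisons by D-optimal design, fits a Bradley--Terry model, and runs VCG on the fitted costs. Their Theorems~1 and~2 say that the classical VCG properties survive up to a learning error, in a one-shot game and in a multi-round game.

In this paper, we derive these guarantees from first principles. The main observation is that every quantity in the two theorems is controlled by a \emph{sum} of estimation errors. It is therefore unnecessary to make all the errors small at once, and one moment of each is enough.

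\subsection{Related work}

The proof of \citet{landolt} imports three results. The first is a confidence ellipsoid of \citet{schlag}, which rests on the time-uniform confidence sequence of \citet{lee}. The second is the equivalence theorem of \citet{kw}. The third is a two-sided estimate of the number of stages from \citet{kandasamy}, who introduced the multi-round schedule. The proof then makes a separate calculation for each VCG property and takes a union bound over agents.

Several other results could replace the confidence ellipsoid. \citet{zhu} apply a tail inequality for quadratic forms to the score; their width is linear in the inverse curvature $\kappa$, whereas that of Landolt et al.\ scales as $\sqrt\kappa$. \citet{chardon} bound an exponential moment of the log-likelihood ratio through Shtarkov sums and hyperplane arrangements, with a logarithm of the sample size. Closest to our argument, \citet[Section~4.1.2]{clerico} obtain a fixed-design confidence set of width $\mathcal O(d\log\kappa+\log(1/\delta))$ by combining a regret bound for an exponentially weighted forecaster with Ville's inequality. The Gaussian weight in our Lemma~\ref{lem:moment}, and the width it gives, are due to them. We use it to bound a moment directly, with no forecaster or martingale. Mixing likelihood ratios is classical \citep{robbins,kirschner}, and so is bounding such a mixture from below by curvature \citep{kakade}.

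The other ideas we use are standard and are proved where needed. They are the alignment of utility with welfare under VCG \citep{vickrey,clarke,groves}, the first-order condition for D-optimality and its rounding \citep{kw,lattimore}, and the convexity argument behind the triangle inequality for Orlicz norms. Optimal design for non-strategic preference learning is studied by \citet{mukherjee} and \citet{scheid}.

\subsection{Contributions}

\begin{itemize}
\item We replace confidence sequences and union bounds by a single bound on sums of errors (Lemma~\ref{lem:sum}). Its proof uses Taylor's theorem, convexity, and the fact that probabilities sum to one.
\item We obtain all three VCG properties from one perturbation inequality (Theorem~\ref{th:one}). The multi-round result (Theorem~\ref{th:multi}) then needs only an upper bound on the number of stages.
\item The resulting bounds have no factor $\log K$, $\log T$ or $\log N$. Even the explicit one-shot error of Landolt et al.\ is recovered within a factor of two whenever it is nontrivial (Appendix~\ref{app:compare}).
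\end{itemize}

The complete proof is in Appendices~\ref{app:tech}--\ref{app:multi}.

\subsection{Notation}

For a positive definite matrix $V$, let $\|v\|_V^2=v^\top Vv$. For a continuous function $g$ on the allocation space, let $\osc g=\max g-\min g$. Throughout, $\sigma(z)=1/(1+e^{-z})$, $\delta\in(0,1)$, and $m=d(d+1)/2$.

\section{BACKGROUND AND PROBLEM FORMULATION}

We use the model of \citet{landolt}. There are $N$ agents, a compact allocation space $\mathcal A$, and a nonempty compact feasible set $\mathcal F\subseteq\mathcal A$. Agent $i$ has a private cost $c_i:\mathcal A\to\mathbb R_+$. The social cost is $J=\sum_i c_i$, and $a^*$ minimizes it over $\mathcal F$.

\subsection{Auctions}

A mechanism turns reports into an allocation $a\in\mathcal F$ and payments $p_i$, which leave agent $i$ with utility $u_i=p_i-c_i(a)$. It is \emph{truthful} if no agent gains by misreporting, and \emph{individually rational} if an honest agent's utility is nonnegative. Both should hold whatever the others report. It is \emph{efficient} if honest reports lead to a minimizer of $J$.

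\subsection{Preference model}

A query is a pair $(a,a')\in\mathcal A^2$, and the answer $y=1$ means that $a$ is preferred. Payments never depend on which alternative is named. A truthful agent answers successive queries independently, following the model of \citet{bt}:
\[
\Pr(y=1)=1-\Pr(y=0)=\sigma\bigl(c_i(a')-c_i(a)\bigr).
\]
We write $\bar{\mathcal D}_i$ for truthful feedback and $\mathcal D_i$ for arbitrary feedback, which may be chosen adaptively.

\subsection{Problem formulation}

The task is to bound, with high probability, how far a mechanism that sees only these answers is from having the three properties. As in \citet{landolt}, the gain from misreporting compares two runs in which the other agents give the same feedback $\mathcal D_{-i}$.

\section{ONE-SHOT GAME: ALGORITHM AND ANALYSIS}

\subsection{Algorithm components}

\paragraph{Cost estimation.}
Costs are linear in known features.

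\begin{assumption}\label{as:linear}
For each $i$, we have $c_i(a)=\langle\theta_i^*,\phi_i(a)\rangle$, where $\|\theta_i^*\|\le B$ and $\phi_i:\mathcal A\to\mathbb R^d$ is continuous with $\|\phi_i\|\le L$. The set $\mathcal X_i=\{\phi_i(a')-\phi_i(a):a,a'\in\mathcal A\}$ spans $\mathbb R^d$.
\end{assumption}

Identify the query $(a,a')$ with $x=\phi_i(a')-\phi_i(a)$, the sign being chosen so that $\Pr(y=1)=\sigma(\langle\theta_i^*,x\rangle)$. Given answers $y\in\{0,1\}^Q$ to queries $x_1,\dots,x_Q$, the planner computes
\begin{equation}\label{eq:mle}
\hat\theta_i\in\argmax_{\|\theta\|\le B}P_\theta(y),\qquad
P_\theta(y)=\prod_{k=1}^Q\sigma\bigl((2y_k-1)\langle\theta,x_k\rangle\bigr),
\end{equation}
and sets $\hat c_i=\langle\hat\theta_i,\phi_i\rangle$. The inverse curvature of the model is
\[
\kappa=1/\dot\sigma(R)=4\cosh^2(R/2)\ge4,\qquad\text{where}\quad
R=B\max_i\max_{x\in\mathcal X_i}\|x\|\le2BL.
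\]

\paragraph{Optimal design.}
Fix $K>m$ and let $n=K-m$. Among distributions $\pi$ on $\mathcal X_i$, let $\pi_i$ maximize $\det\mathbb E_{x\sim\pi}[xx^\top]$ and have at most $m$ support points. A \emph{batch} consists of $K$ queries, fixed in advance, that include each support point $x$ at least $\lceil n\pi_i(x)\rceil$ times. These counts add up to at most $n+m=K$.

Let $\hat\theta_i^s$ and $\hat c_i^s$ be the estimates from truthful answers to $s$ batches, and define the error
\[
\eta_{i,s}=\osc(\hat c_i^s-c_i)=\max_{x\in\mathcal X_i}\langle\hat\theta_i^s-\theta_i^*,x\rangle .
\]
The next lemma is the only probabilistic statement used in the proofs of the theorems.

\begin{lemma}\label{lem:sum}
Let Assumption~\ref{as:linear} hold, and let $I$ be a fixed, finite, nonempty set of pairs $(i,s)$. With probability at least $1-\delta$,
\[
\sum_{(i,s)\in I}\sqrt s\,\eta_{i,s}\le|I|\,\epsilon_K(\delta),
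\qquad\text{where}\quad
\epsilon_K(\delta)=\sqrt{\frac{2\kappa d\,\bigl(d\log\kappa+2\log(1/\delta)\bigr)}{K-m}} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:tech}. It allows any dependence between the terms of the sum.

\paragraph{VCG mechanism.}
With $\hat J_{-i}=\sum_{j\ne i}\hat c_j$, the allocation and payments are
\begin{equation}\label{eq:vcg}
\hat a\in\argmin_{a\in\mathcal F}\sum_{j=1}^N\hat c_j(a),\qquad
p_i=h_i-\hat J_{-i}(\hat a),
\end{equation}
where the \emph{pivot} $h_i$ depends only on $\mathcal D_{-i}$. Landolt et al.\ take $h_i=\min_{\mathcal F}\hat J_{-i}$. We prove truthfulness and efficiency for every pivot, including theirs.

For individual rationality, their proof uses that adding an agent cannot raise the optimal estimated cost, on the ground that the agent can be left out. For a general pivot, this condition reads as follows.

\begin{assumption}\label{as:pivot}
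For all $\mathcal D_{-i}$ and all $\|\theta\|\le B$, we have
$h_i\ge\min_{a\in\mathcal F}\bigl(\hat J_{-i}(a)+\langle\theta,\phi_i(a)\rangle\bigr)$.
\end{assumption}

Their pivot satisfies it when $\hat J_{-i}$ has a minimizer in $\mathcal F$ with $\phi_i=0$. The usual procurement pivot $\min\{\hat J_{-i}(a):a\in\mathcal F,\ \phi_i(a)=0\}$ satisfies it whenever it is defined. In every instance, it can be met by taking $h_i$ to be the maximum of the right-hand side over $\|\theta\|\le B$, in the manner of \citet{krishna}.

The condition does not follow from the hypotheses stated by Landolt et al., and their individual rationality claims fail without it. Appendix~\ref{app:compare} gives a counterexample. It also covers the exact form in which their proof uses the condition.

\subsection{Algorithm}

\begin{quote}
\textbf{Algorithm 1} \citep{landolt}. Ask each agent one batch, fit the costs by \eqref{eq:mle}, and output \eqref{eq:vcg}.
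\end{quote}

\subsection{Theoretical guarantees}

Write $u_i(\mathcal D_i,\mathcal D_{-i})$ for the utility of agent $i$ under the given feedback.

\begin{theorem}\label{th:one}
Let Assumption~\ref{as:linear} hold, let $K>d(d+1)/2$, and fix an agent $i$. For Algorithm~1, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[label=\arabic*)]
\item \textbf{Truthfulness:} For all $\mathcal D_i$ and $\mathcal D_{-i}$,
\[u_i(\mathcal D_i,\mathcal D_{-i})-u_i(\bar{\mathcal D}_i,\mathcal D_{-i})\le\epsilon_K(\delta).\]
\item \textbf{Individual rationality:} Under Assumption~\ref{as:pivot}, for all $\mathcal D_{-i}$,
\[u_i(\bar{\mathcal D}_i,\mathcal D_{-i})\ge-\epsilon_K(\delta).\]
\item \textbf{Efficiency:} If every agent is truthful,
\[J(\hat a)-J(a^*)\le N\epsilon_K(\delta).\]
\end{enumerate}
\end{theorem}

For $\delta\le1/2$ and $K\ge2m$, we have $\epsilon_K(\delta)=\mathcal O\bigl(d\sqrt{\log(1/\delta)/K}\bigr)$, with a constant that depends only on $BL$. For $K<2m$, the sure bound $\eta_{i,1}\le4BL$ can replace $\epsilon_K(\delta)$ and has this same order. Thus we obtain the rate of Landolt et al.\ for every $K>m$, with $\delta$ in place of their $\delta/N$ in the third item. The first two items hold on the same event, so halving $\delta$ gives all three together.

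\paragraph{Proof idea.}
Minimizing $f+g$ in place of $f$ loses at most $\osc g$. Up to the pivot, an agent's utility is $-(c_i+\hat J_{-i})(\hat a)$. Truthful feedback therefore brings it within $\eta_{i,1}$ of its maximum over $\mathcal F$, and Assumption~\ref{as:pivot} makes that maximum nonnegative. Taking $f=J$ gives efficiency. The details are in Appendix~\ref{app:one}.

\section{MULTI-ROUND GAME: ALGORITHM AND ANALYSIS}

\subsection{Algorithm}

\begin{quote}
\textbf{Algorithm 2} \citep{landolt}. Run stages $s=1,2,\dots$ until $T$ rounds have passed.

\emph{Exploration.} Ask each agent one batch, over $K$ rounds. In each round the agent bears the costs of the two compared allocations and is paid $2BL$.

\emph{Exploitation.} Fit the costs by \eqref{eq:mle} on all $s$ batches, and apply \eqref{eq:vcg} for $M_s=\lfloor\frac56K\sqrt s\rfloor$ rounds.
\end{quote}

\subsection{Theoretical guarantees}

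Let $U_i(T)$ and $\bar U_i(T)$ be the total utilities of agent $i$ under $(\mathcal D_i,\mathcal D_{-i})$ and $(\bar{\mathcal D}_i,\mathcal D_{-i})$. The welfare regret $R^w(T)$ is the total cost borne by all agents, exploration included, minus $TJ(a^*)$.

\begin{theorem}\label{th:multi}
Let Assumption~\ref{as:linear} hold, let $K>d(d+1)/2$, and fix an agent $i$ and a horizon $T$. Put $\tau=\frac52K^{1/3}T^{2/3}$. For Algorithm~2, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[label=\arabic*)]
\item \textbf{Truthfulness:} For all $\mathcal D_i$ and $\mathcal D_{-i}$,
\[U_i(T)-\bar U_i(T)\le\tau\epsilon_K(\delta).\]
\item \textbf{Individual rationality:} Under Assumption~\ref{as:pivot}, for all $\mathcal D_{-i}$,
\[\bar U_i(T)\ge-\tau\epsilon_K(\delta).\]
\item \textbf{Efficiency:} If every agent is truthful,
\[R^w(T)\le N\tau\bigl(2BL+\epsilon_K(\delta)\bigr).\]
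\end{enumerate}
\end{theorem}

The statement of Landolt et al.\ suppresses the dependence on $K$, $B$ and $L$. With that convention and $\delta\le1/2$, the first two bounds are $\mathcal O\bigl(dT^{2/3}\sqrt{\log(1/\delta)}\bigr)$ and the third is $\mathcal O\bigl(NdT^{2/3}\sqrt{\log(1/\delta)}\bigr)$. These are their rates without the logarithms of $T$ and $N$. Again, halving $\delta$ gives all three items together.

\paragraph{Proof idea.}
Stage $s$ exploits for at most $K\sqrt s$ rounds, and $\sqrt s$ is exactly the weight in Lemma~\ref{lem:sum}. On average, then, a stage costs at most $K\epsilon_K(\delta)$ per agent in exploitation. It remains to count the stages, which is done in Appendix~\ref{app:multi}.

\section{CONCLUSION}

The one-shot and multi-round guarantees both follow from one moment bound and one perturbation inequality. The argument relies on the queries being fixed in advance, since its Gaussian weight must not depend on the answers. It does not cover mechanisms that adapt their queries to the feedback.

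\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Technical results}\label{app:tech}

\subsection{Moment bound}

We fix an agent and drop its index.

\begin{lemma}\label{lem:moment}
Let $x_1,\dots,x_Q\in\mathcal X$ be fixed queries with $V=\sum_kx_kx_k^\top\succ0$. Under truthful feedback, the estimate \eqref{eq:mle} satisfies
\[
\mathbb E\exp\left(\frac{\|\hat\theta-\theta^*\|_V^2}{4\kappa}\right)\le\kappa^{d/2}.
\]
\end{lemma}

\begin{proof}
The matrix $-\nabla^2\log P_\theta(y)=\sum_k\dot\sigma(\langle\theta,x_k\rangle)x_kx_k^\top$ is at most $V/4$ for all $\theta\in\mathbb R^d$, and at least $V/\kappa$ for $\|\theta\|\le B$. Fix $y\in\{0,1\}^Q$, let $\hat\theta=\hat\theta(y)$, and put
\[
f_y(\theta)=P_\theta(y)\,e^{-\|\theta-\theta^*\|_V^2/(4\kappa)},\qquad
G=\int_{\mathbb R^d}e^{-\|v\|_V^2/4}\,dv .
\]

Expand $\log P_\theta(y)$ at $\hat\theta$ along the segment to $\theta^*$. The linear term is nonpositive, because $\hat\theta$ is a maximizer over the ball. Hence $\log P_{\theta^*}(y)\le\log P_{\hat\theta}(y)-\|\hat\theta-\theta^*\|_V^2/(2\kappa)$, that is,
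\begin{equation}\label{eq:height}
f_y(\hat\theta)\ge P_{\theta^*}(y)\,e^{\|\hat\theta-\theta^*\|_V^2/(4\kappa)} .
\end{equation}

Next, $-\nabla^2\log f_y\preceq V/4+V/(2\kappa)\preceq V/2$ everywhere. With $b=\nabla\log f_y(\hat\theta)$, Taylor's theorem gives
\begin{equation}\label{eq:width}
\int_{\mathbb R^d}f_y\ \ge\ f_y(\hat\theta)\int_{\mathbb R^d}e^{\langle b,v\rangle-\|v\|_V^2/4}\,dv\ \ge\ G\,f_y(\hat\theta).
\end{equation}
The last step uses $e^{\langle b,v\rangle}\ge1+\langle b,v\rangle$ and the symmetry $v\mapsto-v$.

Combine \eqref{eq:height} with \eqref{eq:width} and sum over $y$. Since $\sum_yP_\theta(y)=1$ for every $\theta$,
\[
G\,\mathbb E\,e^{\|\hat\theta-\theta^*\|_V^2/(4\kappa)}
\le\sum_y\int_{\mathbb R^d}f_y
=\int_{\mathbb R^d}e^{-\|v\|_V^2/(4\kappa)}\,dv
=\kappa^{d/2}G.\qedhere
\]
\end{proof}

\subsection{Optimal experimental design}

Let $W=\mathbb E_{x\sim\pi_i}[xx^\top]$. Its determinant is maximal and $\mathcal X_i$ spans $\mathbb R^d$, so $W\succ0$. For $x\in\mathcal X_i$, the function $t\mapsto\log\det\bigl((1-t)W+txx^\top\bigr)$ on $[0,1)$ is largest at $t=0$. Its derivative there, $x^\top W^{-1}x-d$, is therefore nonpositive.\footnote{This also shows that the design required by the algorithms exists. The determinant attains its maximum on the compact convex hull of $\{xx^\top:x\in\mathcal X_i\}$. Under a finitely supported maximizer, $x^\top W^{-1}x$ has mean $d$, so it equals $d$ on the support. The corresponding matrices $xx^\top$ lie in an affine hyperplane of the $m$-dimensional space of symmetric matrices. By Carath\'eodory's theorem, $W$ is a convex combination of at most $m$ of them.}
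The matrix $V=\sum_kx_kx_k^\top$ of $s$ batches satisfies $V\succeq snW$. By Cauchy--Schwarz,
\begin{equation}\label{eq:design}
\langle v,x\rangle^2\le d\,\|v\|_W^2\le\frac d{sn}\,\|v\|_V^2
\qquad\text{for all }v\in\mathbb R^d,\ x\in\mathcal X_i .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
Let $\psi(z)=\exp\bigl(nz^2/(4\kappa d)\bigr)$. By \eqref{eq:design} with $v=\hat\theta_i^s-\theta_i^*$ and Lemma~\ref{lem:moment}, we have $\mathbb E\,\psi(\sqrt s\,\eta_{i,s})\le\kappa^{d/2}$ for every $(i,s)$. Since $\psi$ is convex, the average $Z=|I|^{-1}\sum_I\sqrt s\,\eta_{i,s}$ also satisfies $\mathbb E\,\psi(Z)\le\kappa^{d/2}$. Markov's inequality gives
\[
\Pr\bigl(Z>\epsilon_K(\delta)\bigr)\le\frac{\kappa^{d/2}}{\psi(\epsilon_K(\delta))}=\delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:one}}\label{app:one}

\begin{proof}
If $\hat a$ minimizes $f+g$ over $\mathcal F$, then $f(\hat a)\le f(a)+g(a)-g(\hat a)$ for all $a\in\mathcal F$. Thus
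\begin{equation}\label{eq:perturb}
f(\hat a)\le\min_{\mathcal F}f+\osc g .
\end{equation}
We apply this to \eqref{eq:vcg} after any number $s$ of batches.

\emph{Truthfulness and individual rationality.}
Fix $\mathcal D_{-i}$, and let $f=c_i+\hat J_{-i}$ and $w=h_i-\min_{\mathcal F}f$. Neither depends on the feedback of agent $i$, whose utility is $h_i-f(\hat a)$. When that feedback is truthful, $\hat a$ minimizes $f+(\hat c_i^s-c_i)$. So \eqref{eq:perturb} gives
\begin{equation}\label{eq:utility}
u_i(\mathcal D_i,\mathcal D_{-i})\ \le\ w\ \le\ u_i(\bar{\mathcal D}_i,\mathcal D_{-i})+\eta_{i,s}.
\end{equation}
Moreover, Assumption~\ref{as:pivot} with $\theta=\theta_i^*$ says that $w\ge0$.

\emph{Efficiency.}
If all agents are truthful, \eqref{eq:perturb} with $f=J$ and $g=\sum_j(\hat c_j^s-c_j)$ gives
\begin{equation}\label{eq:welfare}
J(\hat a)-J(a^*)\le\sum_{j=1}^N\eta_{j,s}.
\end{equation}

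Now take $s=1$. Apply Lemma~\ref{lem:sum} with $I=\{(i,1)\}$ in \eqref{eq:utility}, and with $I=\{(j,1):j\le N\}$ in \eqref{eq:welfare}.
\end{proof}

\section{Proof of Theorem~\ref{th:multi}}\label{app:multi}

\begin{proof}
In an exploration round, each agent's utility is nonnegative and does not depend on any feedback, and the welfare regret is at most $2NBL$. This settles the case $T\le K$, in which every round explores and $T\le\tau$.

Let $T>K$, and let $S$ be the number of stages begun by round $T$. This number is deterministic. Stage $s$ lasts $K+M_s\ge\frac56K\sqrt s$ rounds, so
\[
T\ge\tfrac56K\sum_{s=1}^{S-1}\sqrt s\ge\tfrac59K(S-1)^{3/2},
\qquad\text{whence}\qquad
KS\le K+\left(\tfrac95\right)^{2/3}K^{1/3}T^{2/3}\le\tau .
\]
In particular, there are at most $\tau$ exploration rounds. For a fixed nonempty set $A$ of agents, Lemma~\ref{lem:sum} with $I=A\times\{1,\dots,S\}$ shows that, with probability at least $1-\delta$,
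\[
\sum_{j\in A}\sum_{s=1}^SM_s\,\eta_{j,s}
\le K\sum_{(j,s)\in I}\sqrt s\,\eta_{j,s}
\le|A|\,\tau\,\epsilon_K(\delta).
\]
For truthfulness and individual rationality, sum \eqref{eq:utility} over the exploitation rounds and take $A=\{i\}$. For efficiency, sum \eqref{eq:welfare}, take $A=\{1,\dots,N\}$, and add $2NBL\tau$ for exploration.
\end{proof}

\section{Comparison with the original statements}\label{app:compare}

Nothing in this section is used in the proofs above.

\paragraph{Individual rationality needs a condition on the pivot.}
Besides Assumption~\ref{as:linear}, \citet{landolt} assume only that some $a^0\in\mathcal A$ has $\phi_i(a^0)=0$ for all $i$. Consider
\[
N=2,\quad \mathcal A=[0,1]^2,\quad \mathcal F=\{a\in\mathcal A:a_1+a_2=1\},\quad \phi_i(a)=a_i,\quad \theta_i^*=B=L=1 .
\]
Both hypotheses hold, with $a^0=(0,0)$. Their pivot $h_i=\min_{\mathcal F}\hat J_{-i}$ makes every payment in \eqref{eq:vcg} nonpositive, so $u_1+u_2\le-1$ for all feedback and all $K$. Hence some truthful agent has utility at most $-1/2$ with probability at least $1/2$, which rules out an error tending to zero. Likewise, $\bar U_1(T)+\bar U_2(T)\le4\tau-(T-\tau)$, which rules out a sublinear loss.

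\paragraph{The condition as it is used in the original proof.}
That proof uses the inequality of Assumption~\ref{as:pivot} only at $\theta=\hat\theta_i^s$, together with $a^0$. Our bounds hold under these premises too. Indeed, the inequality then says that $p_i\ge\hat c_i^s(\hat a)$. Since $\hat c_i^s-c_i$ vanishes at $a^0$, a truthful agent has
\[
u_i\ge(\hat c_i^s-c_i)(\hat a)\ge-\eta_{i,s},
\]
which is all that the second item of either theorem requires.

\paragraph{Explicit constants.}
The one-shot error in the appendix of Landolt et al.\ is
\[
\epsilon'=\sqrt{\frac{\kappa d\,\bigl(d\Lambda+\log(1/\delta)\bigr)}{K-m}},
\qquad \Lambda=\log\max\left\{e,\frac{4eBL(K-1)}d\right\}.
\]
Since $\eta_{i,s}\le2R$ always, it is informative only if $\epsilon'\le2R$. In that case $\Lambda\ge1$ gives $K-1\ge K-m\ge\kappa d^2/(4R^2)$. Using $R\le2BL$ and $R\le2\cosh(R/2)=\sqrt\kappa$, we get
\[
\frac{4eBL(K-1)}d\ge\frac\kappa R\ge\sqrt\kappa .
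\]
Therefore $\log\kappa\le2\Lambda$ and $\epsilon_K(\delta)\le2\epsilon'$.

\paragraph{Dependence on the batch size.}
For $K\ge2m$, the learning and exploration terms of Theorem~\ref{th:multi} scale as $K^{-1/6}T^{2/3}$ and $K^{1/3}T^{2/3}$, as in the appendix of Landolt et al. For $m<K<2m$, our learning term keeps a factor $\sqrt{K/(K-m)}$, independent of $T$, which their calculation drops. They charge the rounding loss $m$ once, whereas Algorithm~2 may incur it in every batch. If the batches do satisfy $V\succeq(sK-m)W$, as their calculation presumes, the factor disappears here as well. Our proof then applies to the stages $s\ge2$ with $n=K/2$, and the first exploitation phase adds at most $4BLK$ per agent.

\end{document}
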